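# A Slutsky Inequality for Incentive Contracts and Its Local Converse: What Experiments Reveal About Heterogeneous, Risk-Averse Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on incentive pay are often interpreted through a moral-hazard model of a representative worker. We ask what the model implies when workers differ arbitrarily, and unobservably, in technology, effort costs, outside options, and risk aversion. Workers maximize expected utility, with a differentiable, increasing, concave utility of pay and an additively separable cost. We show that one matrix inequality survives aggregation. At contracts with distinct payments, rank the outcomes by pay and differentiate their frequencies with respect to the payments. Reflecting the upper triangle of this Jacobian gives a positive semidefinite matrix. Our main result is a local converse. Every sufficiently smooth map from contracts to positive outcome probabilities that satisfies the inequality strictly at a contract is, near that contract, exactly the response of a population of risk-averse workers with two actions each. The converse cannot be made global. When workers may decline the task, we obtain bounds that separate incentive effects from selection. Under smoothness and strict feasibility, these bounds are sharp for local data. The inequality can be tested in finite samples from randomized contracts with a known density.

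## 1. Introduction

Online labor platforms make it easy to randomize pay. Kaynar and Siddiq (2023) drew a separate contract for each of 500 crowdworkers and showed how to fit a hidden-action model to the results. Their workers are risk neutral and identical up to observed types, and they name risk aversion and unobserved heterogeneity as the features left out. Their experiment points to a third feature. Only 346 workers submitted the task, and that decision may itself depend on the contract.

Before estimating a model with these features, one needs to know what it says about data. For risk-neutral workers the answer is classical. Outcome frequencies are the gradient of average worker surplus, so their Jacobian with respect to payments is symmetric and positive semidefinite. Risk aversion destroys both properties, and it distorts each worker's Jacobian differently. One might expect almost nothing to remain after averaging.

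Our main contribution is to determine what remains locally in the model of Holmström (1979) and Grossman and Hart (1983), with separable costs and unrestricted heterogeneity. There are three parts.

1. **A restriction.** For any population with concave utilities, reflecting the upper triangle of the Jacobian gives a positive semidefinite matrix (Theorem 1). This holds throughout the set of contracts with distinct payments, whether or not workers can decline.
2. **A local converse.** If a smooth map to positive outcome probabilities satisfies the restriction strictly at a contract, some population generates that entire map on a neighborhood (Theorem 2). Away from boundary cases, there is thus no further restriction on derivatives of any order.
3. **Incentives versus selection.** The Jacobian is the sum of a change in effort and a change in who accepts. We find the cone to which each term belongs. Under smoothness and strict feasibility, this gives the closure of the set of incentive effects consistent with local data (Theorem 4).

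These results give a new reason to randomize several payments at once. With three or more outcomes, the model does not sign the effect of any contract change on any performance measure, except the effect of one outcome's payment on that outcome's frequency (Corollary 1). Its other local predictions link different directions of variation.

The analysis has limits. Costs must be additively separable, and outcomes are finite in number. The converse is local, and Proposition 2 shows that it must be. We do not characterize all restrictions that link distant contracts, and we do not reanalyze experimental data.

Section 2 gives the model, the inequality, and a test. Section 3 gives the converse and examines its scope. Section 4 treats selection, and Section 5 concludes. Proofs appear in the electronic companion after the references.

### 1.1. Related Literature

Perrigne and Vuong (2011) and Gayle and Miller (2015) derive testable restrictions of contracting models in which observed contracts are optimal. Chiappori et al. (2006) obtain robust implications of asymmetric information from choices among insurance contracts. Sinander (2023) studies the moral-hazard model through one agent's preferences over contracts. With experimental variation, Georgiadis and Powell (2022) give conditions under which one A/B test determines the effects of all marginal contract changes, and Zuo (2024) develops moment estimators for linear contracts. We know of no earlier characterization of the response to assigned contracts when technologies and concave utilities are both unrestricted across workers.

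The risk-neutral benchmark is the integrability theory of discrete choice (McFadden 1981). Allen and Rehbeck (2019) use a related symmetry to identify utility indices common to all agents. Bhattacharya (2021) characterizes binary choice under general heterogeneity and income effects. With two outcomes, our inequality reduces to the familiar wealth effect on effort. To our knowledge, its matrix form is new.

Theorem 2 asks the question that Sonnenschein (1973), Mantel (1974), and Debreu (1974) asked of excess demand. Its closest counterpart is the local theorem of Chiappori and Ekeland (1999) for analytic market demand. Theorem 3 is in the spirit of Kirman and Koch (1986), who showed that very little heterogeneity is needed for such conclusions. Our construction is different and does not need analyticity. It combines the classical polarization identity with the use of a Fourier expansion as a mixture, as in Barron (1993).

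Lazear (2000) separates incentives from sorting with panel data, and Karlan and Zinman (2009) do so with a two-stage experiment. Lee (2009) bounds treatment effects under monotone selection. Describing selection through moments of marginal participants is also established (Hildenbrand 1981, Veiga and Weyl 2016). We determine what a one-stage experiment reveals locally when both effort and participation are chosen optimally.

### 1.2. Notation

Let $\mathbf 1$ be the vector of ones, $e_j$ a coordinate vector, $\Delta$ the probability simplex in $\mathbb R^d$, and $L_0=\{x:\mathbf 1\cdot x=0\}$. The entrywise product is $x\circ w$, and scalar functions act on vectors entrywise. Jacobians have entries $(Df)_{jk}=\partial f_j/\partial r_k$. *Smooth* means $4d$ times continuously differentiable. We write $\|g\|$ for the largest supremum norm of the partial derivatives of $g$ of orders $0$ through $4d$. A matrix is *completely positive* if it is a finite sum of matrices $xx^\top$ with $x\ge0$.

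## 2. A Restriction That Survives Aggregation

This section defines the model (Section 2.1), states the inequality (Section 2.2), and shows how to test it (Section 2.3).

### 2.1. Workers, Populations, and Data

There are $d\ge2$ outcomes. A contract $r\in\mathbb R^d$ pays $r_j$ for outcome $j$. We label outcomes in order of pay and work on
$$R=\{r:r_1<\dots<r_d\}.$$
Any contract with distinct payments lies in $R$ after relabeling.

**Assumption 1 (Workers).** *Each worker has a differentiable concave utility $u:\mathbb R\to\mathbb R$ with $u'>0$, and a nonempty compact set $A\subset\Delta\times\mathbb R$ of actions. Action $(\pi,c)$ has outcome distribution $\pi$ and cost $c$, which includes the outside option. The worker accepts $r$ if and only if*
$$V(r)=\max_{(\pi,c)\in A}\{\pi\cdot u(r)-c\}\ge0,$$
*and then takes a maximizing action.*

Let $\pi(r)$ be the outcome distribution of a maximizer, with ties broken in any measurable way. A *population* is a probability distribution over workers who satisfy Assumption 1. Utilities, technologies, and costs may be correlated in any manner. The *response* of the population is
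$$f(r)=\mathbb E\big[\mathbb I\{V(r)\ge0\}\,\pi(r)\big].$$
Thus $f_j(r)$ is the share of those offered $r$ who accept and produce outcome $j$. An experiment that gives each worker one randomized contract reveals at most $f$.

### 2.2. The Inequality

For a square matrix $J$, let $S(J)$ be the symmetric matrix with the same upper triangle:
$$S(J)_{jk}=S(J)_{kj}=J_{jk}\qquad(j\le k).$$
Of the two cross effects between a pair of outcomes, $S(Df)$ keeps the effect of the higher payment on the lower-paid outcome.

Responses can jump, so we average derivatives. A *weight* is a continuously differentiable function $\varphi\ge0$ with compact support in $R$. Define
$$J_\varphi=-\int f(r)\nabla\varphi(r)^\top dr,$$
which equals $\int\varphi\,Df$ when $f$ is continuously differentiable.

**Theorem 1.** *For every population and every weight, $S(J_\varphi)\succeq0$. In particular,*
$$S(Df(r))\succeq0 \tag{1}$$
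*on any open subset of $R$ where $f$ is continuously differentiable. If some payments are held fixed, the same holds for the principal submatrix indexed by those that vary.*

To see why, consider one worker with marginal utilities $w_k=u'(r_k)$. Her Jacobian has entries $H_{jk}w_k$, where $H\succeq0$ is her response to payments measured in utility. Concavity gives $w_k=\min(w_j,w_k)$ for $j\le k$. The reflected matrix is therefore the entrywise product of $H$ and $[\min(w_j,w_k)]$, both of which are positive semidefinite. Workers disagree about the sizes of marginal utilities but agree on their order, so the same reflection works for everyone.

With two outcomes and full acceptance, (1) says that a larger reward for success weakly raises the success rate, and that an equal raise in both payments weakly lowers it. In the design of Kaynar and Siddiq (2023), $r=(0,b,b+\beta)$ for a base payment $b$ and a bonus $\beta$. The restriction becomes
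$$\partial_\beta f_3\ge0,\qquad \partial_bf_2\ge\partial_\beta f_2,\qquad(\partial_\beta f_2)^2\le(\partial_bf_2-\partial_\beta f_2)\,\partial_\beta f_3 .$$

### 2.3. A Finite-Sample Test

Suppose $n$ independently sampled workers receive independent contracts $r^i$ from a known density $\rho$. Let $y^i=e_j$ if worker $i$ produces outcome $j$, and $y^i=0$ if she declines. Fix a weight with $\|\nabla\varphi\|_2\le B\rho$ and a level $\alpha\in(0,1)$. Set
$$\hat J=-\frac1n\sum_{i=1}^n\frac{y^i\,\nabla\varphi(r^i)^\top}{\rho(r^i)},\qquad t_n=\frac{B\big(1+\sqrt{2\log(1/\alpha)}\big)}{\sqrt n}.$$

**Proposition 1.** *With probability at least $1-\alpha$, $\|\hat J-J_\varphi\|_F\le t_n$. The test that rejects when $\lambda_{\min}(S(\hat J))<-\sqrt2\,t_n$ has level $\alpha$ for every population. It has power at least $1-\alpha$ against any $f$ with $\lambda_{\min}(S(J_\varphi))<-2\sqrt2\,t_n$.*

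The test needs one sample average and one eigenvalue. No utility, cost, or number of actions has to be specified.

## 3. The Converse

This section shows that (1) is locally complete (Section 3.1), that slight heterogeneity removes all equality restrictions (Section 3.2), and that locality and concavity both matter (Section 3.3).

### 3.1. Local Completeness

**Theorem 2.** *Let $f$ be a smooth map from a neighborhood of $r^0\in R$ to $\Delta$. Suppose $f(r^0)$ has positive entries and $S(Df(r^0))\succ0$. Then, on some neighborhood of $r^0$, $f$ is exactly the response of a population in which every worker accepts and has at most two actions.*

Matching the Jacobian at one point is a problem in linear algebra. Matching the whole function is harder, because a two-action worker responds only to a sum of functions of single payments. We perturb the utility independently near each of the $d$ payments, using random signs, and correlate the cost distribution with the product of the signs. Averaging cancels every new term except the product of the $d$ perturbations. Every smooth function is a sum of such products.

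Strictness is the normal case. It holds when workers share a strictly concave utility and two actions that differ in every outcome probability, and the cost difference has a positive continuous density.

Theorem 2 also covers designs that fix $r_1$. If the submatrix for the other payments is positive definite, extend $f$ by adding $\Lambda(r_1-r_1^0)(e_1-e_d)$. The full reflected matrix is then positive definite for large $\Lambda$.

The next result concerns a performance measure $a\in\mathbb R^d$, which scores outcome $j$ as $a_j$, and a direction $v$ in which the contract changes.

**Corollary 1.** *Let $d\ge3$ and $r^0\in R$. Let $a$ be nonconstant and $v\ne0$. Exclude the case in which, for some $k$, $v$ is a multiple of $e_k$ and $a\in\operatorname{span}(e_k,\mathbf 1)$. Then $a^\top Df(r^0)v$ takes both signs across populations that have full acceptance and smooth responses near $r^0$.*

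### 3.2. Nearly Identical Workers

A representative-worker model imposes equalities that allow extrapolation from tested contracts to untested ones. The next theorem shows that these fail under arbitrarily slight heterogeneity in utilities and technologies. It applies on any compact subset of $R$, however large.

**Theorem 3.** *Let $K\subset R$ be compact. Consider a population that accepts every contract in $K$ and has the following properties.*

- *All workers share a smooth utility with $u'>0>u''$.*
- *All have two actions, with the same positive outcome distributions $\pi^-$ and $\pi^+$, and $x=\pi^+-\pi^-$ has no zero entry.*
- *The cost difference has a density bounded away from zero on a compact interval whose interior contains $x\cdot u(r)$ for all $r\in K$.*

*Let $f^0$ be its response. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. For every smooth $G:\mathbb R^d\to L_0$ with $\|G\|\le\delta$, the map $f^0+G$ is, on $K$, the response of a population of two-action workers. Their utilities are within $\varepsilon$ of $u$ in $C^2$, and their outcome distributions are within $\varepsilon$ of $\pi^-$ and $\pi^+$.*

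Take $G$ to vanish on a closed set of tested contracts. Then the response at any other contract in $K$ is not point identified, even if workers are known to be this similar.

### 3.3. The Roles of Locality and Concavity

Concavity also links choices at distant contracts, so the neighborhood in Theorem 2 cannot be dropped.

**Proposition 2.** *For $d=2$, there is a smooth $f:R\to\Delta$ with positive entries and $S(Df)\succ0$ everywhere that is not the response of any population.*

Without concavity, revealed preference still makes $f_j$ nondecreasing in $r_j$. The next result is a converse on a whole box. It shows that the rest of (1) comes from risk aversion.

**Proposition 3.** *Fix $r_1$, and let $(r_2,\dots,r_d)$ range over a product $Q$ of disjoint compact intervals, arranged in increasing order above $r_1$. Let $f$ be a $C^2$ map from a neighborhood of $Q$ to $\Delta$. Suppose $f_j>0$ and $\partial f_j/\partial r_j>0$ on $Q$ for $j\ge2$, and $\sum_{j\ge2}\max_Qf_j<1$. If concavity is dropped from Assumption 1, then $f$ is the response on $Q$ of a population with $d-1$ worker types.*

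## 4. Separating Incentives from Selection

This section defines the two effects (Section 4.1) and determines what the response reveals about them (Section 4.2).

### 4.1. The Two Effects

Imagine recruiting workers with contract $r$ and then unexpectedly having them work under $r'$, as in a two-stage experiment. Outcome frequencies would be
$$g(r,r')=\mathbb E\big[\mathbb I\{V(r)\ge0\}\,\pi(r')\big].$$
Call the population *regular at $r^0$* if $g$ is continuously differentiable near $(r^0,r^0)$. The *incentive effect* $J^{\rm inc}$ is the Jacobian of $g$ in $r'$ at that point. The *selection effect* $J^{\rm sel}$ is its Jacobian in $r$. A one-stage experiment observes only $f(r)=g(r,r)$, whose Jacobian is $J^{\rm inc}+J^{\rm sel}$.

Define an effort cone and a participation cone:
$$\mathcal E=\{J:\mathbf 1^\top J=0,\ S(J)\succeq0\},$$
$$\mathcal P=\{J:S(J)\text{ is completely positive, and }J_{kj}\ge J_{jk}\text{ for }j<k\}.$$
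Let $\mathcal I(J)=\{M\in\mathcal E:J-M\in\mathcal P\}$. Call $M$ *strictly feasible* if $\mathbf 1^\top M=0$, $S(M)\succ0$, and $J-M\in\operatorname{int}\mathcal P$.

### 4.2. Sharp Local Bounds

**Theorem 4.** *Let $r^0\in R$.*

*(i) If a population is regular at $r^0$, then $J^{\rm inc}\in\mathcal E$ and $J^{\rm sel}\in\mathcal P$. Hence $J^{\rm inc}\in\mathcal I(Df(r^0))$.*

*For the remaining parts, let $f$ be any map that is smooth near $r^0$, with positive entries at $r^0$ that sum to less than one. Put $J=Df(r^0)$.*

*(ii) Every strictly feasible $M$ is the incentive effect of a regular population whose response equals $f$ near $r^0$. If a strictly feasible matrix exists, then $\mathcal I(J)$ is the closure of the set of incentive effects of all such populations.*

*(iii) If $J\in\operatorname{int}\mathcal P$, then $f$ is, near $r^0$, the response of a population in which every worker has only one action.*

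Within the model, $J\notin\mathcal P$ therefore proves that some workers change their effort. If $J\in\operatorname{int}\mathcal P$, data from a small enough neighborhood cannot prove this, however many workers are observed. For $d\le4$, complete positivity means positive semidefiniteness with nonnegative entries (Berman and Shaked-Monderer 2003). In that case the bounds on any linear function of $J^{\rm inc}$ are semidefinite programs.

For $d=2$ the bounds are explicit. Put $p=J_{11}+\min(J_{12},J_{21})$ and $q=J_{12}+J_{22}$. Under the conditions of part (ii), including strict feasibility, the sharp bounds on the incentive effect of the reward for success are
$$\max(0,-J_{12})\le J^{\rm inc}_{22}\le\frac{pq}{p+q}-J_{12}. \tag{2}$$
Monotone selection alone, as in Lee (2009), gives $[-J_{12},J_{22}]$. For example, if $J$ has rows $(1,1)$ and $(2,9)$, that interval is $[-1,9]$, whereas (2) gives $[0,2/3]$.

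These bounds require counting those who decline. The outcome distribution among submissions has no local content by itself.

**Corollary 2.** *Let $\bar f$ be any smooth map from a neighborhood of $r^0\in R$ to $\Delta$ with positive entries. Near $r^0$, $\bar f$ is the outcome distribution among accepting workers in some population of single-action workers.*

## 5. Conclusion

With separable costs, the moral-hazard model remains testable under arbitrary heterogeneity in technologies and concave utilities. Under full acceptance, and apart from boundary cases, its local content for smooth responses is one semidefinite inequality. When participation is voluntary, two explicit cones determine how far local data separate effort from selection.

For experimental practice, the results suggest varying several payments and recording refusals. A tractable description of the restrictions that link distant contracts remains open, as does the case of nonseparable costs.

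---

# Electronic Companion

Section EC.1 proves the results of Section 2. Section EC.2 develops the construction used in the converses. Sections EC.3 and EC.4 prove the results of Sections 3 and 4.

## EC.1. Proofs of Theorem 1 and Proposition 1

Let $x^{\le l}$ be $x$ with its entries after the $l$th set to zero, and put $w_{d+1}=0$. Comparing entries gives
$$S\big(x(x\circ w)^\top\big)=\sum_{l=1}^d(w_l-w_{l+1})\,x^{\le l}(x^{\le l})^\top. \tag{EC.1}$$

**Lemma EC.1.** *Let $u$ satisfy Assumption 1, and let $Y\subset\mathbb R^d\times\mathbb R$ be nonempty and compact. Let $y(r)$ be the first component of a measurably chosen maximizer of $y\cdot u(r)-c$ over $(y,c)\in Y$. Then $S(-\int y\nabla\varphi^\top)\succeq0$ for every weight $\varphi$.*

*Proof.* The function $U(z)=\max_Y\{y\cdot z-c\}$ is convex and Lipschitz, and $y(r)$ is a subgradient at $u(r)$. A differentiable concave function is $C^1$, so $r\mapsto u(r)$ is a $C^1$ diffeomorphism onto its image. Let $U_\eta$ be a mollification of $U$. Then $y_\eta(r)=\nabla U_\eta(u(r))$ converges to $y(r)$ boundedly and almost everywhere as $\eta\to0$.

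Write $w=u'(r)$ and $\nabla^2U_\eta(u(r))=\sum_ix_ix_i^\top$. Then $Dy_\eta(r)=\sum_ix_i(x_i\circ w)^\top$. On $R$ the vector $w$ is positive and nonincreasing, so $S(Dy_\eta)\succeq0$ by (EC.1). Multiply by $\varphi$, integrate by parts, and let $\eta\to0$. □

*Proof of Theorem 1.* Apply Lemma EC.1 to each worker with $Y=A\cup\{(0,0)\}$, and average using Fubini's theorem. Concentrating the weight at a point gives (1). If some payments are fixed, absorb their utility into $c$ and apply the lemma to the remaining coordinates. □

*Proof of Proposition 1.* The matrix $\hat J$ averages independent terms with mean $J_\varphi$ and Frobenius norm at most $B$. Hence $\mathbb E\|\hat J-J_\varphi\|_F\le B/\sqrt n$. Changing one observation changes this norm by at most $2B/n$. By McDiarmid's inequality, the norm exceeds its mean by $s$ with probability at most $e^{-ns^2/(2B^2)}$. This proves the first claim. The others follow from Theorem 1 and
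$$|\lambda_{\min}(S(\hat J))-\lambda_{\min}(S(J_\varphi))|\le\sqrt2\,\|\hat J-J_\varphi\|_F.\qquad\square$$

## EC.2. Constructing Populations

Let $X$ be either $L_0$, the changes caused by switching actions, or $\mathbb R^d_+$, the changes caused by accepting. Put $L=\operatorname{span}X$. Let $\mathcal K(X)$ be the convex cone generated by the matrices $x(x\circ w)^\top$ with $x\in X$ and $w_1\ge\dots\ge w_d>0$.

Lemma EC.2 identifies these cones. Lemmas EC.3 and EC.4 produce arbitrary small perturbations of a response. Lemma EC.5 combines them.

**Lemma EC.2.** *The closure of $\mathcal K(L_0)$ is $\mathcal E$, and the closure of $\mathcal K(\mathbb R^d_+)$ is $\mathcal P$.*

*Proof.* Both $\mathcal E$ and $\mathcal P$ are closed convex cones. The $(k,j)$ entry of $x(x\circ w)^\top$ exceeds its $(j,k)$ entry by $x_jx_k(w_j-w_k)$. Together with (EC.1), this shows that each cone contains the corresponding generators. For the reverse inclusions we may allow $w$ to have zero entries, by taking limits.

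Let $J\in\mathcal E$. By (EC.1), a generator has positive definite reflection if $x$ has no zero entry and $w$ is strictly decreasing. Adding a small multiple of one, we may assume $S(J)\succ0$.

Let $y=Je_d\in L_0$, which is also the last column of $S(J)$. The matrix $yy^\top/y_d$ is a generator with constant $w$. By taking a Schur complement,
$$S(J)-yy^\top/y_d=\sum_iz_iz_i^\top,\qquad(z_i)_d=0.$$
Put $x_i=z_i-(\mathbf 1\cdot z_i)e_d\in L_0$ and $w=(1,\dots,1,0)$. Then $x_i(x_i\circ w)^\top=x_iz_i^\top$ has reflection $z_iz_i^\top$. The remainder
$$J-yy^\top/y_d-\sum_ix_iz_i^\top$$
is therefore strictly lower triangular with zero column sums.

Let $z$ be its $k$th column, for $k<d$. Take $x=z+t(e_k-e_d)$ and $w=t^{-1}\mathbf 1^{\le k}$. Then $x(x\circ w)^\top=xe_k^\top\to ze_k^\top$ as $t\downarrow0$. So the remainder lies in the closure of $\mathcal K(L_0)$, and so does $J$.

Now let $J\in\mathcal P$. The matrix $S(J)$ is a sum of generators with $w=\mathbf 1$, and $J-S(J)$ is nonnegative and strictly lower triangular. For $j>k$, the choices $x=e_j+te_k$ and $w=t^{-1}\mathbf 1^{\le k}$ give $e_je_k^\top$ in the limit. □

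Call $(\phi_1,\dots,\phi_d)$ an *ordered family* if each $\phi_j:\mathbb R\to\mathbb R$ is $C^2$, satisfies $|\phi_j|,|\phi_j'|,|\phi_j''|\le1$, and is supported in an interval $T_j$, where $T_1<\dots<T_d$ are disjoint.

**Lemma EC.3.** *For each compact $K\subset R$ there are a constant $C$ and a compact interval $T$ with the following property. Every smooth $\gamma:\mathbb R^d\to\mathbb R$ with $\|\gamma\|<\infty$ can be written on $K$ as*
$$\gamma(r)=\sum_n\lambda_n\prod_{j=1}^d\phi_{nj}(r_j),\qquad\lambda_n\ge0,\quad\sum_n\lambda_n\le C\|\gamma\|,$$
*using ordered families supported in $T$.*

*Proof.* Multiply $\gamma$ by a fixed cutoff equal to one on $K$. Expand the product on a large cube in products of sines and cosines. Integrating by parts four times in each coordinate with nonzero frequency bounds the coefficients at frequency $\nu$ by $O(\|\gamma\|\prod_j(1+|\nu_j|)^{-4})$.

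Choose $\theta\in C^\infty$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}\theta(t-a)=1$. Choose $\eta>0$ with $4\eta<r_{j+1}-r_j$ for all $r\in K$ and $j<d$. Finitely many products $\prod_j\theta(r_j/\eta-a_j)$ are nonzero somewhere on $K$, and they sum to one there. The factors of each such product are supported in disjoint, ordered intervals.

Multiply the series by these products. The $j$th factor of each resulting term has $C^2$ norm $O((1+|\nu_j|)^2)$. Normalize the factors and absorb signs into them. The resulting weights sum to $O(\|\gamma\|\sum_\nu\prod_j(1+|\nu_j|)^{-2})=O(\|\gamma\|)$. □

**Lemma EC.4.** *Let $K\subset R$ be compact, let $u$ be smooth with $u'>0>u''$, and let $x\in L$ have no zero entry. For each $\varepsilon>0$ there is $\delta>0$ such that every smooth $G:\mathbb R^d\to L$ with $\|G\|\le\delta$ satisfies*
$$x\,(x\cdot u(r))+G(r)=\sum_np_n\,x_n\,\Phi_n\big(x_n\cdot u_n(r)\big),\qquad r\in K, \tag{EC.2}$$
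*for some probabilities $p_n$ and some $x_n$, $u_n$, $\Phi_n$ with these properties:*

- *$x_n\in L$, $\|x_n-x\|_\infty\le\varepsilon$, and $\sum_np_nx_n=x$;*
- *$u_n$ satisfies Assumption 1 and is within $\varepsilon$ of $u$ in $C^2$;*
- *$\Phi_n(z)=z+\varepsilon_nz^d$ with $|\varepsilon_n|\le\varepsilon$.*

*Proof.* We first perturb a scalar response and then pass to vectors. Take $C$ and $T$ from Lemma EC.3. We may assume $\varepsilon$ is smaller than $\min_Tu'$, $\min_T|u''|$, and $\min_j|x_j|/2$.

*Step 1.* Fix $\tilde x$ with $\|\tilde x-x\|_\infty\le\varepsilon$ and an ordered family supported in $T$. For independent uniform signs $\sigma_1,\dots,\sigma_d$, define
$$u_\sigma=u+\varepsilon\sum_i\sigma_i\phi_i,\qquad\Phi_\sigma(z)=z+\varepsilon\,\sigma_1\cdots\sigma_d\,z^d.$$
Because the supports are disjoint, $u_\sigma$ is within $\varepsilon$ of $u$ in $C^2$ and satisfies Assumption 1.

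We use the polarization identity
$$\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_d\Big(a+\sum_i\sigma_ib_i\Big)^d\Big]=d!\prod_ib_i.$$
It holds because a term of the expanded power survives only if it contains every $\sigma_i$ an odd number of times. Apply it with $a=\tilde x\cdot u(r)$ and $b_i=\varepsilon\sum_k\tilde x_k\phi_i(r_k)$.

For $r\in R$ we have $\prod_ib_i=\varepsilon^d\prod_i\tilde x_i\phi_i(r_i)$. Indeed, if some $T_i$ contains no payment, both sides vanish. Otherwise each $T_i$ contains exactly one payment, which must be $r_i$. Therefore
$$\mathbb E_\sigma\,\Phi_\sigma\big(\tilde x\cdot u_\sigma(r)\big)=\tilde x\cdot u(r)+\kappa(\tilde x)\prod_i\phi_i(r_i),\qquad\kappa(\tilde x)=\varepsilon^{d+1}d!\prod_i\tilde x_i.$$
Here $|\kappa(\tilde x)|\ge\kappa_0>0$ uniformly in $\tilde x$.

Put $\delta_1=\kappa_0/C$. If $\|\gamma\|\le\delta_1$, Lemma EC.3 expands $\gamma/\kappa(\tilde x)$ with total weight at most one. Give the remaining weight to the zero family. It follows that, on $K$, the function $\tilde x\cdot u+\gamma$ is a countable average of functions $\Phi_\sigma(\tilde x\cdot u_\sigma)$.

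*Step 2.* Let $v_1,\dots,v_\ell$ be an orthonormal basis of $L$, and let $\chi$ be a cutoff equal to one on $K$. Choose $\eta\in(0,\varepsilon]$ such that $\eta\|\chi\,(v_i\cdot u)\|\le\delta_1/2$ for all $i$. Set
$$\gamma_i=-\eta\,\chi\,(v_i\cdot u)+(\ell/\eta)\,v_i\cdot G.$$
If $\delta$ is small enough, then $\|\gamma_i\|\le\delta_1$. On $K$,
$$\frac1{2\ell}\sum_{i,\pm}(x\pm\eta v_i)\big[(x\pm\eta v_i)\cdot u\pm\gamma_i\big]=x(x\cdot u)+\frac\eta\ell\sum_iv_i(\eta\,v_i\cdot u+\gamma_i)=x(x\cdot u)+G.$$
Apply Step 1 to each bracket. The vectors $x\pm\eta v_i$ average to $x$, as required. □

Say that a map is *representable with mass $m$* on a box if it equals
$$\text{constant}+\sum_nm_n\,x_n\,\Psi_n\big(x_n\cdot u_n(r)\big) \tag{EC.3}$$
there. Here $m_n\ge0$, $\sum_nm_n\le m$, $x_n\in X$, $\|x_n\|_1=1$, each $u_n$ satisfies Assumption 1, and each $\Psi_n$ is a continuous distribution function.

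Sums and positive multiples of representable maps are representable, and masses add and scale. Suppose $x\in X$ and $\psi$ is continuous and nondecreasing on the range of $x\cdot u$. After normalization, $x\,\psi(x\cdot u)$ is representable with mass $\|x\|_1$ times the oscillation of $\psi$ on that range.

**Lemma EC.5.** *Let $F$ be smooth near $r^0\in R$, with values in $L$. Suppose $J=DF(r^0)$ is interior to the closure of $\mathcal K(X)$, relative to the matrices with columns in $L$. Then, for all small $h>0$, $F$ is representable with mass $O(h)$ on $\{r:\|r-r^0\|_\infty\le h\}$.*

*Proof.* We work first on the fixed box $K_0=\prod_j[3j-1,3j+1]$, with variable $s$ and center $s^0$, and then rescale.

*Step 1: linear and quadratic maps.* For positive nonincreasing $w$, some utility satisfying Assumption 1 has slope $w_j$ on the $j$th interval. Hence $x\,\psi((x\circ w)\cdot s)$ is representable whenever $x\in X$ and $\psi$ is continuous and nondecreasing on the relevant range. In particular, $s\mapsto Ms$ is representable for every $M\in\mathcal K(X)$.

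If $x$ has no zero entry, the vectors $x\circ w$ fill a set with nonempty interior. The functions $((x\circ w)\cdot s)^2$ then span all quadratic forms. Such vectors $x\in X$ also span $L$. Every $L$-valued quadratic form is thus a finite sum $\sum_na_nx_n((x_n\circ w_n)\cdot s)^2$ with real coefficients $a_n$. Take $\psi_n(z)=a_nz^2+\Lambda z$ with $\Lambda$ large. This shows that every $L$-valued quadratic form becomes representable after adding some $L$-valued linear map.

*Step 2: perturbations of $Js$.* Fix $x\in X$ with no zero entry. Fix a smooth $u$ with $u'>0>u''$ that is quadratic on $[0,3d+1]$. Apply Lemma EC.4 on $K_0$. For small $\varepsilon$, every $x_n$ lies in $X$, and every $\Phi_n$ increases on a fixed bounded interval containing its arguments. So $x(x\cdot u)+G$ is representable, with mass bounded uniformly over $\|G\|\le\delta$.

On $K_0$, the map $x(x\cdot u)$ is a polynomial of degree two. Cancel its quadratic part using Step 1. This gives a fixed matrix $M_0$, with columns in $L$, such that $M_0s+G(s)$ is representable with uniformly bounded mass.

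A convex set and its closure have the same interior in finite dimensions. Hence $J-\eta M_0\in\mathcal K(X)$ for some $\eta>0$. Write
$$Js+G=(J-\eta M_0)s+\eta\,(M_0s+G/\eta).$$
It follows that $Js+G(s)$ is representable with some fixed mass $m$ whenever $\|G\|\le\eta\delta$.

*Step 3: rescaling.* Let $\chi$ be a fixed cutoff equal to one on $K_0$, and define
$$G_h(s)=\frac{\chi(s)}h\Big[F\big(r^0+h(s-s^0)\big)-F(r^0)-hJ(s-s^0)\Big].$$
Taylor's theorem gives $\|G_h\|=O(h)$. For small $h$, Step 2 shows that $s\mapsto F(r^0+h(s-s^0))$ is representable on $K_0$ with mass $hm$.

It remains to transfer each utility $u_n$ to the original payments. For small $h$, the intervals $[r_j^0-h,r_j^0+h]$ are disjoint and ordered. On the $j$th, set
$$\tilde u_n'(t)=h^{-1}u_n'\big(3j+(t-r_j^0)/h\big).$$
Interpolate linearly between the intervals and extend by constants outside them. This derivative is continuous, positive, and nonincreasing, so $\tilde u_n$ satisfies Assumption 1. For $r=r^0+h(s-s^0)$, the quantities $x_n\cdot\tilde u_n(r)$ and $x_n\cdot u_n(s)$ differ by a constant. Absorb that constant into $\Psi_n$. □

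## EC.3. Proofs for Section 3

*Proof of Theorem 2.* By Lemma EC.2, Lemma EC.5 applies to $F=f-f(r^0)$ with $X=L_0$. For each term of (EC.3), write $x_n=\pi_n^+-\pi_n^-$ with $\pi_n^\pm\in\Delta$. This is possible because the positive and negative parts of $x_n$ each have mass $1/2$.

Create a mass $m_n$ of workers with utility $u_n$ and these two actions. Let the cost of $\pi_n^+$ exceed that of $\pi_n^-$ by a random amount with distribution function $\Psi_n$. Set cost levels low enough that everyone accepts throughout the box. This group contributes
$$m_n\big[\pi_n^-+x_n\Psi_n(x_n\cdot u_n(r))\big]$$
to the response.

Together the groups have mass $\mu=O(h)$, and their contribution differs from $f$ by a constant vector. If $v$ is their contribution at $r^0$, that vector is $f(r^0)-v$. It sums to $1-\mu$ and is positive for small $h$. Let the remaining workers accept and have the single outcome distribution $(f(r^0)-v)/(1-\mu)$. □

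*Proof of Corollary 1.* Suppose $a^\top Jv$ does not take both signs on $\mathcal E$. For each positive nonincreasing $w$, the product $(a\cdot x)((v\circ w)\cdot x)$ then does not take both signs on $L_0$. The first factor is a nonzero linear form on $L_0$, so the second is a multiple of it. Thus $v\circ w\in\operatorname{span}(a,\mathbf 1)$.

These vectors $w$ span $\mathbb R^d$, so $e_k\in\operatorname{span}(a,\mathbf 1)$ whenever $v_k\ne0$. For $d\ge3$ and $j\ne k$, the vectors $e_j,e_k,\mathbf 1$ are independent. Hence $v$ has one nonzero entry, and we are in the excluded case.

Otherwise both signs occur on $\mathcal E$. They then occur on its dense subset where $S(J)\succ0$. Apply Theorem 2 to $f(r)=\mathbf 1/d+J(r-r^0)$. □

*Proof of Theorem 3.* Let $[a,b]$ be the interval in the statement. The population contains a group of some mass $\mu>0$ whose cost difference is uniform on $[a,b]$. Per unit mass, its response on $K$ is
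$$\pi^-+x\,\frac{x\cdot u(r)-a}{b-a}.$$
Apply Lemma EC.4 with $L=L_0$ to $(b-a)G/\mu$, reducing $\delta$ accordingly. We may assume $\varepsilon$ is so small that $\pi^-+x_n\in\Delta$, and that $(\Phi_n-a)/(b-a)$ is increasing with values in $(0,1)$ on an interval containing all its arguments. Extend this function to a continuous distribution function $\Psi_n$.

Replace the group by groups of mass $\mu p_n$. Group $n$ accepts every contract in $K$ and has utility $u_n$, outcome distributions $\pi^-$ and $\pi^-+x_n$, and cost difference distributed as $\Psi_n$. By (EC.2) and $\sum_np_nx_n=x$, the total response changes by exactly $G$. □

*Proof of Proposition 2.* Consider the contracts
$$r^1=(0,100),\quad r^2=(10,112),\quad r^3=(20,132),\quad r^4=(30,144).$$
For a given worker, let $\omega_i=u(r^i_2)-u(r^i_1)$, and let $s[a,b]>0$ be the average slope of $u$ on $[a,b]$. If $\omega_2\ge\omega_1$, $\omega_2\ge\omega_3$, and $\omega_4\ge\omega_3$, then concavity gives
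$$s[0,10]\ge s[10,20]\ge2s[112,132]\ge2s[132,144]\ge\tfrac53s[20,30]\ge\tfrac53s[100,112]\ge\tfrac{25}{18}s[0,10].$$
This is impossible, so one of the three inequalities fails. By revealed preference, a strictly smaller $\omega$ gives a weakly smaller success probability. Every population with full acceptance therefore satisfies
$$[f_2(r^2)-f_2(r^1)]+[f_2(r^2)-f_2(r^3)]+[f_2(r^4)-f_2(r^3)]\le2. \tag{EC.4}$$

Choose a smooth $\gamma$ with $\gamma'>1$ that takes the values $100.5$, $111.5$, $132.5$, $143.5$ at $0$, $10$, $20$, $30$. Put
$$f_2(r)=\big(1+e^{-\Lambda(r_2-\gamma(r_1))}\big)^{-1},\qquad f_1=1-f_2.$$
Then $\partial_2f_2>0$ and $\partial_1f_2+\partial_2f_2<0$, so $S(Df)\succ0$. Since $f_1+f_2=1$, any population generating $f$ has full acceptance. But the left side of (EC.4) tends to $3$ as $\Lambda\to\infty$. □

*Proof of Proposition 3.* All indices run from $2$ to $d$. Let $l_j$ be the left endpoint of the $j$th interval, and put
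$$P_j(r)=\int_{l_j}^{r_j}f_j(t,r_{-j})\,dt+\Lambda\sum_{k\ne j}r_k^2.$$
Since $\partial_jf_j>0$, each $P_j$ has a positive definite Hessian on $Q$ for large $\Lambda$.

Let $a_{ii}=1$ and $a_{ij}=\eta>0$ for $i\ne j$. For small $\eta$, solve $\sum_ia_{ij}W_i=P_j$ for functions $W_i$. As $\eta\to0$, $W_i\to P_i$ in $C^2(Q)$, so each $W_i$ is strictly convex for small $\eta$.

Choose masses $\lambda_i>\max_Qf_i$ that sum to one. Choose $\kappa>0$ with $(d-2)\kappa<\min_Qf_i$ for every $i$. Put $\kappa_{ii}=-(d-2)\kappa$ and $\kappa_{ij}=\kappa$ otherwise, and define
$$\pi_{ij}(r)=\big(a_{ij}\partial_jW_i(r)+\kappa_{ij}\big)/\lambda_i.$$
Then $\sum_i\lambda_i\pi_{ij}=\partial_jP_j=f_j$. For small $\eta$, all $\pi_{ij}$ are positive and $\sum_j\pi_{ij}<1$, because this sum tends uniformly to $f_i/\lambda_i$. Assign the remaining probability to outcome 1.

Give type $i$ a $C^1$ utility with positive derivative, with $u_i(r_1)=0$ and slope $1/a_{ij}$ on the $j$th interval. In the variables $z_j=u_i(r_j)$, the vector $\pi_i$ is the gradient of the strictly convex function
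$$U_i(z)=\Big(W_i(r(z))+\sum_j\kappa_{ij}z_j\Big)\big/\lambda_i.$$
For each $z\in u_i(Q)$, give this type an action with probabilities $\nabla U_i(z)$ and cost $z\cdot\nabla U_i(z)-U_i(z)$. Its payoff is the tangent plane of $U_i$ at $z$, so it is uniquely optimal there. Subtract a constant from all costs to ensure acceptance. □

## EC.4. Proofs for Section 4

*Proof of Theorem 4.* We treat the three parts in turn.

*Part (i).* Apply Lemma EC.1 with $Y=A$ to the workers who accept $r^0$. Averaging and concentrating the weight gives $S(J^{\rm inc})\succeq0$. The entries of $g(r^0,r')$ have a constant sum, so $J^{\rm inc}\in\mathcal E$.

For selection, let $N$ be a matrix with $\langle N,J\rangle\ge0$ for all $J\in\mathcal P$, and let $N_j$ be its $j$th row. Let $\varphi$ be a weight supported close to $r^0$. Regularity gives
$$\int\varphi(r)\langle N,J^{\rm sel}(r)\rangle\,dr=\lim_{h\downarrow0}\mathbb E\,Z_h,$$
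where, for each worker,
$$Z_h=\frac1h\sum_j\int\varphi(r)\pi_j(r)\big[\mathbb I\{V(r+hN_j)\ge0\}-\mathbb I\{V(r)\ge0\}\big]dr.$$

A worker who accepts no contract has $Z_h=0$. For any other worker, $t\mapsto V(z+t\mathbf 1)$ is continuous and strictly increasing. It tends to $-\infty$ as $t\to-\infty$ and is nonnegative for large $t$. It thus has a unique zero $\tau(z)$. Monotonicity of $V$ makes $\tau$ Lipschitz with constant one in the supremum norm.

Write $r=z+t\mathbf 1$ with $z\in L_0$, and normalize $dz$ so that $dr=dz\,dt$. Then
$$Z_h=\frac1h\sum_j\int_{L_0}\int_{\tau(z+hN_j)}^{\tau(z)}(\varphi\pi_j)(z+t\mathbf 1)\,dt\,dz.$$
This is bounded uniformly over workers and $h$.

By Rademacher's theorem and the identity $\tau(z+t\mathbf 1)=\tau(z)-t$, the function $\tau$ is differentiable at almost every $z\in L_0$. Fix such a $z$. Put $r^*=z+\tau(z)\mathbf 1$ and $w=u'(r^*)$, and let $(\pi,c)$ be any optimal action at $r^*$. The function
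$$z'\mapsto\pi\cdot u\big(z'+\tau(z')\mathbf 1\big)-c$$
is at most zero on $\mathbb R^d$ and equals zero at $z$. Its gradient vanishes there, so
$$-\nabla\tau(z)=\frac{\pi\circ w}{\pi\cdot w}.$$
This equation determines $\pi\in\Delta$. The optimal distribution at $r^*$ is therefore unique, and compactness of $A$ makes $\pi(\cdot)$ continuous at $r^*$. By dominated convergence,
$$Z_h\to\int_{L_0}\varphi(r^*)\,\frac{\langle N,\pi(\pi\circ w)^\top\rangle}{\pi\cdot w}\,dz.$$
When $\varphi(r^*)>0$, we have $r^*\in R$, so $w$ is nonincreasing. The limit is thus nonnegative by Lemma EC.2.

Average over workers, again by dominated convergence, and concentrate $\varphi$ at $r^0$. This gives $\langle N,J^{\rm sel}\rangle\ge0$ for every $N$ in the dual cone. Since $\mathcal P$ is a closed convex cone, $J^{\rm sel}\in\mathcal P$.

*Part (ii).* Put $F^{\rm inc}(r)=M(r-r^0)$ and $F^{\rm sel}=f-F^{\rm inc}$. By Lemma EC.2, Lemma EC.5 applies to the first with $X=L_0$ and to the second with $X=\mathbb R^d_+$.

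Realize $F^{\rm inc}$, up to a constant, by two-action workers who accept throughout the box, as in the proof of Theorem 2. In the representation of $F^{\rm sel}$, each $x_n$ lies in $\Delta$. Create a mass $m_n$ of workers with utility $u_n$, the single outcome distribution $x_n$, and cost distributed as $\Psi_n$. They contribute $m_nx_n\Psi_n(x_n\cdot u_n(r))$.

All these groups have total mass $\mu=O(h)$. Let $v$ be their contribution at $r^0$. For small $h$, the vector $f(r^0)-v$ is positive and sums to less than $1-\mu$. Supply it with single-action workers who accept throughout the box, and let the remaining workers have one action and decline throughout. Near $(r^0,r^0)$,
$$g(r,r')=F^{\rm sel}(r)+F^{\rm inc}(r').$$
The population is therefore regular, has response $f$ near $r^0$, and has incentive effect $M$.

If one strictly feasible matrix exists, every point on the open segment from it to a point of $\mathcal I(J)$ is strictly feasible. Strictly feasible matrices are then dense in the closed set $\mathcal I(J)$. Together with part (i), this proves the closure statement.

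*Part (iii).* Repeat the construction with $F^{\rm sel}=f$ and no two-action workers. □

*Derivation of (2).* Because $M$ has zero column sums, we can write
$$J-M=\begin{pmatrix}J_{11}+J_{21}-a&b\\ a&q-b\end{pmatrix},\qquad M_{22}=b-J_{12}.$$
The condition $M\in\mathcal E$ is $a-J_{21}\ge b-J_{12}\ge0$. The condition $J-M\in\mathcal P$ is $a\ge b\ge0$ together with $S(J-M)\succeq0$.

For given $b$, the last condition is easiest to meet at the smallest permitted $a$, namely $a=b+\max(0,J_{21}-J_{12})$. It then reads $b\le\min(p,q)$ and $(p-b)(q-b)\ge b^2$. Strict feasibility gives $p,q>0$, so this is equivalent to $b\le pq/(p+q)$. The remaining constraint is $b\ge\max(0,J_{12})$. Subtracting $J_{12}$ gives (2). □

*Proof of Corollary 2.* Put $x=\bar f(r^0)$ and fix a positive, strictly decreasing $w$. We first show that $x(x\circ w)^\top\in\operatorname{int}\mathcal P$. The entrywise inequalities that define $\mathcal P$ are strict. By (EC.1), the reflected matrix is $ZZ^\top$ for an invertible nonnegative $Z$ whose last column is positive.

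Such matrices are interior to the completely positive cone (Dickinson 2010). To verify this, rotate each other column slightly with the last. This makes $Z$ entrywise positive and leaves $ZZ^\top$ unchanged. The map $Z\mapsto ZZ^\top$ is open at invertible $Z$, so all nearby symmetric matrices have positive factors.

Now define
$$f(r)=\tfrac12\exp\big(\Lambda(x\circ w)\cdot(r-r^0)\big)\,\bar f(r).$$
Then $2Df(r^0)=\Lambda\,x(x\circ w)^\top+D\bar f(r^0)$ lies in $\operatorname{int}\mathcal P$ for large $\Lambda$. Theorem 4(iii) gives a population of single-action workers with response $f$ near $r^0$. Its outcome distribution among accepting workers is $f/(\mathbf 1\cdot f)=\bar f$. □
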